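# Contextual Bandits with Many Packing and Covering Constraints: Only Pairs of Constraints Interact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with linear constraints (CBwLC) when the reward and each of the $d$ resources have their own regression oracle. Existing guarantees for general oracles pool the regression errors and grow polynomially with $d$. We show that pooling is unnecessary. With $K$ arms, $T$ rounds and squared regression errors $U_0,\dots,U_d$, one oracle-efficient algorithm has regret $O(\sqrt{KTU_0})$ and violates each constraint $i$ by $O(\sqrt{KTU_i}\log(dT))$. More generally, we determine, up to logarithmic factors, which vectors of regret and violations are attainable for given budgets and model complexities. The answer is a list of explicit inequalities, each involving only two objectives. So $d$ constraints are no harder than the hardest pair. The lower bound holds in noiseless stationary environments. The upper bound needs no Slater margin and allows the context distribution to change in every round.

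## 1 Introduction

**Our scope.** In *contextual bandits with linear constraints* (CBwLC), introduced by Slivkins, Zhou, Sankararaman and Foster (2024), an algorithm sees a context in each of $T$ rounds and picks one of $K$ arms. The arm earns a reward and consumes $d$ resources. The total consumption of resource $i$ should either stay below a budget $B_i$ (packing) or reach it (covering). We call the reward and the resources *objectives*, and give the reward index $0$. Each objective $i$ is learned by its own online regression oracle, whose cumulative error is at most $U_i$.

The number of resources can be very large. An ad platform, for example, has a budget or a delivery target for every advertiser, each with its own prediction model. When outcomes are revealed before each decision, the dependence on $d$ is logarithmic (Devanur et al., 2011). With regression oracles, Slivkins et al. bound the regret and all violations by one common quantity. For fixed $K$ it is
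$$\widetilde O\Big(\tfrac{T}{B\zeta}\sqrt{d\,T\max\nolimits_i U_i}\Big),$$
where $B$ is the smallest budget and $\zeta$ is a Slater margin. This bound is vacuous when $d\ge T$, and one resource that is hard to predict spoils it for all objectives. The loss looks inevitable, because the joint model has complexity $\sum_iU_i$ and the optimal policy depends on all of it. We ask how much each objective must really pay for the presence of the others.

**Our contributions.** First, we show that the objectives decouple. With squared-error oracles, and assuming only feasibility, our algorithm guarantees with high probability that
$$\text{regret}=O\big(\sqrt{KTU_0}\big),\qquad \text{violation of constraint } i=O\big(\sqrt{KTU_i}\,\log(dT)\big)\quad\text{for all } i. \tag{1.1}$$
Here each $U_i$ includes an additive logarithmic confidence term. The regret bound is that of unconstrained contextual bandits, however complex the resources are. For budgets linear in $T$, every coordinate of (1.1) is optimal up to logarithmic factors.

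Second, we treat general budgets, where the objectives do interact, and we find the whole trade-off. View the reward as a covering objective whose budget $B_0$ is an upper bound on the optimal reward. Let $\Delta_0$ be the regret we are willing to accept and $\Delta_i$ the violation of constraint $i$, each at most a small constant fraction of its budget. Up to logarithmic factors, $\Delta$ is attainable if and only if, for every ordered pair of objectives $(i,j)$, including $i=j$,
$$\Delta_i\cdot\max\Big\{\frac{\Delta_i}{T},\ \frac{\Delta_j}{B_{ij}}\Big\}\ \ge\ KU_i,\qquad B_{ij}:=\begin{cases}B_j&\text{if $i,j$ are both packing or both covering,}\\ T&\text{otherwise.}\end{cases} \tag{1.2}$$
Sufficiency is Theorem 5.2. It uses log-loss oracles for the objectives with $\Delta_i<\sqrt{KTU_i}$. Necessity is Theorem 6.1, which applies to all algorithms. No sum over objectives appears in (1.2), and no group of three or more objectives creates a new obstruction.

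The upper bound combines a dual and a primal component.

- The dual algorithm derives each Lagrange multiplier from a bettor who never lets her wealth fall below half of its past maximum. Her final wealth is then large compared to the *peak* of her multiplier. It pays for the regression error of her own resource, whenever that error occurs.
- The primal algorithm randomizes so that all arms it plays have the same optimistic Lagrangian cost. This lets us charge exploration to the objectives at the rates allowed by (1.2).

**Special cases.** The same analysis gives four more results.

- If a resource is relevant in only $T_i$ rounds, then $T_i$ replaces $T$ in its bound (Corollary 5.4).
- In a switching environment, each objective pays only for the switches of its own regression function (Section 7). Slivkins et al. ask for a better dependence on the number of switches. Our bound can be $\widetilde O(\sqrt T)$ even when some resource switches in every round.
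- Concave rewards and convex constraints can be handled with regression oracles, with a separate error bound in each coordinate (Appendix A).
- Condition (1.2), with $U_i\approx\log|\Pi|$, also characterizes CBwLC relative to a policy set $\Pi$, with no realizability (Appendix B).

### 1.1 Additional background and related work

**Constraints with regression oracles.** Foster and Rakhlin (2020) reduce contextual bandits to online regression using the inverse gap weighting of Abe and Long (1999). Slivkins et al. (2024) and Han et al. (2023) add constraints. The former sum the errors of $d+1$ oracles. The latter model the whole consumption vector with one function class. Guo and Liu (2024), Bernasconi et al. (2024) and Sarkar and Sinha (2026) weaken the assumptions on the Slater margin or on the contexts. We are not aware of earlier bounds for general regression oracles that separate the errors of different objectives, or of an earlier characterization of the attainable vectors.

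**Other models.** Logarithmic dependence on $d$ is known without contexts (Badanidiyuru et al., 2018; Agrawal and Devanur, 2014), for linear models (Agrawal and Devanur, 2016), and relative to a fixed policy set (Agrawal et al., 2016). The first two settings admit pointwise confidence intervals, which a general regression oracle does not provide. The third does not help here, because the policy set induced by classes $\mathcal F_0,\dots,\mathcal F_d$ can have log-size of order $\sum_i\log|\mathcal F_i|$. Guo et al. (2025) and Ben Yahmed (2026) obtain $\widetilde O(\sqrt T)$ bounds without a Slater margin, also assuming pointwise confidence intervals.

**Origins of the techniques.** Sinha and Vaze (2024) use an exponential dual potential to absorb primal regret. Yu, Lee and Lee (2026) extend this to a stochastic constraint in online convex optimization, and thereby remove Slater's condition. Theirs is the closest precursor of our dual analysis; we need the cancellation separately for every resource.

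Online learning by betting follows Orabona and Pál (2016), and our betting rule is the drawdown-constrained strategy of Grossman and Zhou (1993). Terms involving the largest iterate are cancelled in Zhang and Cutkosky (2022), and sums of peak weights arise in multi-distribution learning (Zhang et al., 2024). The use of log loss to exploit small means is due to Foster and Krishnamurthy (2021). Our lower bound builds on the hidden-pair instance of Badanidiyuru et al. (2014).

### 1.2 Organization

Section 2 defines the model. Sections 3 and 4 present and analyze the Lagrangian framework. Section 5 supplies the primal algorithm and proves the upper bounds. Section 6 proves the lower bound, and Section 7 treats switching environments. Two probabilistic lemmas are in Appendix C.

## 2 Model and preliminaries

**The problem.** Fix $K\ge2$, $T\ge 2$ and $d\ge1$, and let $I=\{0,1,\dots,d\}$. In round $t$, a context $x_t$ and outcomes $y_{t,i}(a)\in[0,1]$, for $i\in I$ and $a\in[K]$, are drawn jointly from an unknown distribution $\mathcal D_t$, independently of other rounds. The algorithm sees $x_t$, chooses $a_t$, and then sees $y_{t,i}:=y_{t,i}(a_t)$ for all $i\in I$. Let $Y_i=\sum_t y_{t,i}$, and let $\mathcal H_t$ be the history of the first $t$ rounds. The environment is *stationary* if all $\mathcal D_t$ coincide.

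Each resource $i\in[d]$ has a budget $B_i\in(0,T]$ and a sign $\sigma_i$, equal to $+1$ for packing and $-1$ for covering. The reward has sign $\sigma_0=-1$.

**Benchmark.** A policy $\pi$ maps contexts to distributions over arms. Let $m_{t,i}(\pi)$ be its expected outcome for objective $i$ under $\mathcal D_t$. We assume that for each $t$ the linear program
$$\text{maximize } m_{t,0}(\pi)\quad\text{subject to}\quad \sigma_i\big(m_{t,i}(\pi)-B_i/T\big)\le0\quad\forall i\in[d] \tag{2.1}$$
is feasible. Let $\pi_t^*$ be an optimal solution, and put $\mathrm{OPT}=\sum_t m_{t,0}(\pi^*_t)$. This is the *pacing benchmark* of Slivkins et al. (2024). In a stationary environment it is the reward of the best algorithm that satisfies the constraints in expectation. The regret and the violations are
$$V_0=\mathrm{OPT}-Y_0,\qquad V_i=\sigma_i(Y_i-B_i)\quad(i\in[d]).$$
The algorithm knows a number $B_0\in(0,T]$ with $\mathrm{OPT}\le B_0$. The choice $B_0=T$ is always valid.

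**Remark 2.1.** Consumption $c\in[-1,1]$ with budget $B_i\in[0,T]$ fits this model. Use the outcome $(1+c)/2$ and the budget $(T+B_i)/2$. Violations change by a factor of two.

**Additional notation.** Let $b_i=B_i/T$ for $i\in I$. For a distribution $p$ over arms and a function $h$ on arms, let $h(p)=\sum_ap_ah(a)$. Logarithms are natural.

## 3 Lagrangian framework for many constraints

In each round, a dual algorithm announces positive weights $w_{t,i}$. A primal algorithm then tries to make the Lagrangian cost $\sum_{i\in I}w_{t,i}\sigma_iy_{t,i}$ small. The weights are not normalized, and each resource updates its own weight.

> **Algorithm 1: LagrangeBet**
>
> **Given:** a primal algorithm, and numbers $R_i$ with $\sqrt{B_i}\le R_i\le B_i/4$ for $i\in I$. Let $\alpha_i=R_i/B_i$.
>
> **Init:** wealth $Z_{0,i}=1/d$ and running maximum $M_{0,i}=1/d$, for $i\in[d]$.
>
> **For** $t=1,\dots,T$:
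> 1. Set $w_{t,0}=1$, and $w_{t,i}=\big(Z_{t-1,i}-\tfrac12M_{t-1,i}\big)/(2R_i)$ for $i\in[d]$.
> 2. The primal algorithm receives $(x_t,w_t)$, plays $a_t$, and observes the outcomes.
> 3. For $i\in[d]$, let $g_{t,i}=(\sigma_i-\alpha_i)y_{t,i}-(\sigma_i+\alpha_i)b_i$. Update $Z_{t,i}=Z_{t-1,i}+w_{t,i}\,g_{t,i}$ and $M_{t,i}=\max\{M_{t-1,i},Z_{t,i}\}$.

Thus resource $i$ bets that its constraint will be violated, and risks only the part of its wealth above half of the running maximum.

**Primal regret.** Fix comparator policies $\pi_1,\dots,\pi_T$ and write $m_{t,i}=m_{t,i}(\pi_t)$. Define the peak weights and the weighted totals
$$W_i=\max_{t\in[T]} w_{t,i},\qquad \bar y_i=\sum_t w_{t,i}\,y_{t,i},\qquad \bar m_i=\sum_t w_{t,i}\,m_{t,i}.$$
We ask the primal algorithm to satisfy
$$\sum_{i\in I}\sigma_i(\bar y_i-\bar m_i)\ \le\ \sum_{i\in I}\big(\alpha_i(\bar y_i+\bar m_i)+R_iW_i\big). \tag{3.1}$$

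**Remark 3.1.** The peak weight is the natural scale for regression error, since oracle $i$ may make all its mistakes while $w_{t,i}$ is largest. Even for weights in the simplex, $\sum_iW_i$ can equal $d$, because the weights may visit the resources in turn. So we cancel each resource's term $R_iW_i$ separately, rather than bound the sum.

**Our guarantee.** The following statement is deterministic.

**Theorem 3.2.** *On every run of Algorithm 1 in which (3.1) holds for the comparators $\pi_t=\pi_t^*$,*
$$V_0\le4R_0\qquad\text{and}\qquad V_i\le 8R_i\log(33\,dT)\quad\forall i\in[d].$$

## 4 Analysis of LagrangeBet

### 4.1 A betting lemma

Fix one resource and drop its index. For use in Appendix A, we allow any initial wealth $Z_0=M_0>0$. We also allow $b$ in the definition of $g_t$ to be replaced by any $b_t\in[0,1]$ with $\sum_tb_t\le B$.

**Lemma 4.1.** *Let $M=M_T$. On every run:*

(a) $0<w_t\le2^{t-1}w_1$ *for all* $t$;

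(b) $\sum_tw_tg_t-RW\ge M/4-Z_0$;

(c) $\sigma\sum_t(y_t-b_t)\le 8R\,\big(1+\log(M/Z_0)\big)$.

*Proof.* The bounds on $R$ give $R\ge4$ and $1/R\le\alpha\le1/4$. Let $\eta=1/(2R)$. The two terms of $g_t$ have opposite signs, so $|g_t|\le\frac54\max\{y_t,b_t\}$. Hence
$$|\eta g_t|\le\tfrac12,\qquad \eta g_t^2\le\alpha(y_t+b_t). \tag{4.1}$$

Let $C_t=Z_t-M_t/2$. Then $w_t=\eta C_{t-1}$ and $Z_t-M_{t-1}/2=C_{t-1}(1+\eta g_t)$. We claim that
$$C_tM_t\ \ge\ (Z_t-M_{t-1}/2)\,M_{t-1}\ =\ C_{t-1}M_{t-1}(1+\eta g_t). \tag{4.2}$$
If $M_t=M_{t-1}$, this is an equality. Otherwise $M_t=Z_t$, the left side is $Z_t^2/2$, and it exceeds the right side by $(Z_t-M_{t-1})^2/2$.

By (4.2) and induction, $C_t>0$. Also $C_t\le Z_t-M_{t-1}/2\le2C_{t-1}$. This proves (a).

Since $C_t\le M/2$, we have $RW\le M/4$. Since $C_T>0$, we have $\sum_tw_tg_t=Z_T-Z_0\ge M/2-Z_0$. This proves (b).

Iterating (4.2) gives $M^2/2\ge C_TM_T\ge(Z_0^2/2)\prod_t(1+\eta g_t)$. Using $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, we get
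$$\sum_t(g_t-\eta g_t^2)\le4R\log(M/Z_0).$$
Let $V=\sigma\sum_t(y_t-b_t)$. By (4.1) and the definition of $g_t$, the left side is at least $V-2\alpha\sum_t(y_t+b_t)$. We may assume $V\ge0$, and then $\sum_t(y_t+b_t)\le2B+V$. So the left side is at least $V/2-4R$, which proves (c). ∎

### 4.2 Proof of Theorem 3.2

**Step 1 (cancellation).** Rewrite (3.1) as
$$\sum_{i\in I}\Big(\sum_tw_{t,i}\big[(\sigma_i-\alpha_i)y_{t,i}-(\sigma_i+\alpha_i)m_{t,i}\big]-R_iW_i\Big)\le0. \tag{4.3}$$
Consider a resource $i$. The number $\sigma_i+\alpha_i$ has the sign of $\sigma_i$, so feasibility gives $(\sigma_i+\alpha_i)m_{t,i}\le(\sigma_i+\alpha_i)b_i$. The bracket is therefore at least $g_{t,i}$. By Lemma 4.1(b), the $i$-th summand is at least $M_{T,i}/4-1/d$.

The summand for $i=0$ equals $(1+\alpha_0)V_0-2\alpha_0\mathrm{OPT}-R_0$, and $\alpha_0\mathrm{OPT}\le R_0$. Hence
$$(1+\alpha_0)V_0+\tfrac14\sum_{i\in[d]}M_{T,i}\le3R_0+1. \tag{4.4}$$

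**Step 2 (regret).** The maxima are positive, so $V_0\le3R_0+1\le4R_0$.

**Step 3 (violations).** Since $V_0\ge-T$ and $R_0\le T/4$, inequality (4.4) gives $M_{T,i}\le12T$. Apply Lemma 4.1(c), and note that $12e<33$. ∎

The proof uses only that the comparators are feasible and have total expected reward at most $B_0$. It therefore bounds the regret against any such comparators for which (3.1) holds.

## 5 CBwLC via regression oracles

Let $f_{t,i}(a)=\mathbb E[y_{t,i}(a)\mid x_t]$. After $x_t$ arrives, oracle $i$ predicts $\hat f_{t,i}(a)\in[0,1]$ for each arm $a$. It then receives $(a_t,y_{t,i})$. Its error is
$$\mathrm{Err}_i=\sum_tD_i\big(f_{t,i}(a_t),\hat f_{t,i}(a_t)\big),$$
where $D_i$ is either the *squared divergence* $(v-v')^2$ or the *Hellinger divergence* $(\sqrt v-\sqrt{v'})^2$. The former is at most four times the latter.

Fix $\delta\in(0,1)$ and let $\Lambda=\log(6(d+1)T/\delta)$. We assume known numbers $U_i\ge\Lambda$ such that
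$$\Pr[\,\mathrm{Err}_i\le U_i\ \text{ for all }i\in I\,]\ge1-\delta. \tag{5.1}$$
For the squared divergence, this is the assumption of Slivkins et al. (2024), with a separate bound for each oracle. Hellinger bounds come from regression with log loss. For instance, if the regression function of objective $i$ lies in a finite class $\mathcal F_i$, Lemma C.2 gives $U_i=\log|\mathcal F_i|+2\Lambda$.

### 5.1 Regression-based primal algorithm

The algorithm takes a vector $\Delta=(\Delta_i)_{i\in I}$ of positive tolerances. Put
$$\gamma_i=\Delta_i/U_i,\qquad\rho_i=\Delta_i/T,\qquad\varepsilon_i=\Delta_i/B_i.$$

> **Algorithm 2: Equalized optimism** (one round, with the index $t$ omitted)
>
> 1. Receive the context and the weights $w_i$. Query the oracles for $\hat f_i$.
> 2. For an arm $a$ and a probability $q$, define the optimistic outcome $u_i(a,q)$ and the optimistic cost $J_a(q)$ by
> $$\sigma_iu_i(a,q)=\min_{v\in[0,1]}\big\{\sigma_iv+\gamma_i\,q\,D_i(v,\hat f_i(a))\big\},\qquad J_a(q)=\sum_{i}w_i\sigma_iu_i(a,q). \tag{5.2}$$
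> 3. With $\xi=\sum_iw_i\rho_i$, find a distribution $p$ over arms such that
> $$p_a>0\ \Longrightarrow\ J_a(p_a)\le\min_{a'}J_{a'}(p_{a'})+\xi. \tag{5.3}$$
> 4. Play an arm drawn from $p$, and pass each outcome to its oracle.

An arm that is rarely played is evaluated more optimistically, because an error on that arm costs the oracle little. With one objective and the squared divergence, equalizing the costs $J_a$ is inverse gap weighting, up to the clipping at the ends of $[0,1]$.

A distribution satisfying (5.3) exists. Each $J_a$ is nondecreasing and has Lipschitz constant at most $\sum_iw_i\gamma_i\le T\xi$. Start from $p=0$ and, $T$ times, add mass $1/T$ to an arm with the smallest current $J_a(p_a)$. Just before its last increment, an arm has the smallest cost, and that increment raises its cost by at most $\xi$. This gives (5.3).

The procedure selects the $T$ smallest entries of $K$ sorted lists, which takes only $O(K\log T)$ evaluations (Frederickson and Johnson, 1982). Each minimum in (5.2) is a quadratic problem in $v$ or $\sqrt v$. So a round takes $O(dK\log T)$ operations, in addition to the $d+1$ oracle calls.

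### 5.2 Provable guarantees

Call $\Delta$ *admissible* for $U=(U_i)_{i\in I}$ if (1.2) holds for all $i,j\in I$. Call objective $i$ *light* if $\Delta_i^2\ge KTU_i$, and *heavy* otherwise. Both theorems below make the following assumption.

**(A)** The vector $\Delta$ is admissible for $U$, and $\Delta_i\le B_i/500$ for all $i\in I$. The oracles satisfy (5.1). Heavy objectives use the Hellinger divergence, and light ones may use either divergence.

Under (A), the case $j=i$ of (1.2) gives $\Delta_i^2\ge KU_iB_i$. In particular $\Delta_i\ge1$, and $R_i:=125\Delta_i$ is a valid input to Algorithm 1.

**Theorem 5.1.** *Assume (A), and fix any comparator policies $\pi_1,\dots,\pi_T$. Suppose that $w_t$ is determined by $\mathcal H_{t-1}$, that $w_1$ is deterministic, and that $0<w_{t,i}\le2^{t-1}w_{1,i}$. Then with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$\sum_{i}\sigma_i(\bar y_i-\bar m_i)\le\sum_i\big(20\,\varepsilon_i(\bar y_i+\bar m_i)+102\,\Delta_iW_i\big). \tag{5.4}$$

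Inequality (5.4) implies (3.1) with $R_i=125\Delta_i$. Together with Lemma 4.1(a) and Theorem 3.2, this proves our main upper bound.

**Theorem 5.2.** *Assume (A). Run Algorithm 1 with $R_i=125\Delta_i$ and with Algorithm 2 as the primal algorithm. With probability at least $1-2\delta$,*
$$V_0\le500\,\Delta_0\qquad\text{and}\qquad V_i\le1000\,\Delta_i\log(33\,dT)\quad\forall i\in[d].$$

**Corollary 5.3.** *Consider CBwLC with consumption in $[-1,1]$, any budgets in $[0,T]$, and squared-divergence oracles satisfying (5.1). There is an oracle-efficient algorithm that satisfies (1.1) with probability at least $1-2\delta$.*

*Proof.* Apply Remark 2.1 and take $B_0=T$, so that all budgets are at least $T/2$. Let $\Delta_i=\sqrt{KTU_i}$. All objectives are light, so $\Delta$ is admissible.

If $\Delta_i>T/1000$, the bound claimed for objective $i$ is trivial. If this holds for every objective, we are done. Otherwise, delete each resource for which it holds. If it holds for the reward, replace the reward by the constant $0$, with an exact oracle and error bound $\min_iU_i$. Now (A) holds, and Theorem 5.2 applies. Deleting constraints can only increase OPT. ∎

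Many constraints concern only a few contexts. Suppose each context specifies a set of *active* objectives, and the other objectives have outcome $0$ on all arms.

**Corollary 5.4.** *Suppose that, with probability at least $1-\delta$, each objective $i$ is active in at most $T_i$ rounds, for known $T_i\in[B_i,T]$. Assume (5.1) and $\sqrt{KT_iU_i}\le B_i/500$ for all $i$. Then the bounds of Theorem 5.2 are attained with $\Delta_i=\sqrt{KT_iU_i}$, with probability at least $1-3\delta$.*

The proof is at the end of Section 5.4.

### 5.3 Discussion

In terms of the algorithm's parameters, admissibility reads
$$\frac K{\gamma_i}\le\begin{cases}\max\{\rho_i,\varepsilon_j\}&\text{if }\sigma_j=\sigma_i,\\ \max\{\rho_i,\rho_j\}&\text{if }\sigma_j=-\sigma_i.\end{cases} \tag{5.5}$$
The left side is the rate of exploration needed to learn objective $i$ to tolerance $\Delta_i$. Objective $j$ can absorb an additive error $\rho_j$ per round, and also a relative error $\varepsilon_j\ge\rho_j$.

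A light objective has $K/\gamma_i\le\rho_i$ and pays for its own exploration. A heavy objective passes the cost to the others. The cost reaches objectives of the same sign as a relative error, and objectives of the opposite sign as an additive error. Heavy objectives of one sign share their exploration, so only the largest rate matters.

### 5.4 Proof of Theorem 5.1

The core of the proof is a deterministic inequality for one round.

**Lemma 5.5.** *Let $0<\rho_i\le\varepsilon_i\le\frac12$ and $\gamma_i>0$ satisfy (5.5), and let $D_i$ be the Hellinger divergence whenever $K/\gamma_i>\rho_i$. Let $p$ satisfy (5.3). For arbitrary functions $f_i:[K]\to[0,1]$, put*
$$e_i=\sum_ap_aD_i(f_i(a),\hat f_i(a)),\qquad E_i=\varepsilon_if_i(p)+\rho_i+\gamma_ie_i.$$
*Then for every arm $a^*$,*
$$\sum_iw_i\sigma_i\big(f_i(p)-f_i(a^*)\big)\le9\sum_iw_iE_i.$$

*Proof.* Here "heavy" means $K/\gamma_i>\rho_i$. Write $u_i(a)=u_i(a,p_a)$ and $J_a=J_a(p_a)$. The penalty in (5.2) is nonnegative and vanishes at $v=\hat f_i(a)$. So $0\le u_i\le\hat f_i$ for packing objectives, and $\hat f_i\le u_i\le1$ for covering objectives.

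**Step 1 (optimism).** Use (5.3), and then take $v=f_i(a^*)$ in (5.2):
$$\sum_iw_i\sigma_iu_i(p)=\sum_ap_aJ_a\le J_{a^*}+\xi\le\sum_iw_i\big(\sigma_if_i(a^*)+\gamma_ie_i+\rho_i\big). \tag{5.6}$$

**Step 2 (cost of optimism).** Let $\beta_i=\sum_ap_a|u_i(a)-\hat f_i(a)|$. We claim that
$$\sum_iw_i\beta_i\le\sum_iw_i\big(2\varepsilon_i\hat f_i(p)+6\rho_i\big). \tag{5.7}$$

Fix $i$ and $a$, and abbreviate $z=\gamma_ip_a$, $u=u_i(a)$ and $\hat f=\hat f_i(a)$. For the squared divergence, dropping the restriction $v\in[0,1]$ shows that $z|u-\hat f|\le\frac14$. For the Hellinger divergence we have $z|u-\hat f|\le u$, by three cases.

- For a packing objective, the minimum is $u=z\hat f/(1+z)$, and equality holds.
- For a covering objective with $z\le1$, the inequality follows from $0\le \hat f\le u$.
- For a covering objective with $z>1$, dropping the restriction $v\le1$ gives $u\le z\hat f/(z-1)$, which is the inequality.

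Therefore a light objective has $\beta_i\le K/\gamma_i\le\rho_i$, and a heavy objective has $\beta_i\le\gamma_i^{-1}\sum_{a:\,p_a>0}u_i(a)$.

For a sign $s$, let $P_s(a)=\sum_{j:\,\sigma_j=s}w_ju_j(a)$. Let $\theta_s$ be the largest $K/\gamma_i$ among heavy objectives of sign $s$, or $0$ if there are none. Then
$$\sum_{i\text{ heavy},\ \sigma_i=s}w_i\beta_i\le\theta_s\max_{a:\,p_a>0}P_s(a).$$
We have $P_s(a)-P_{-s}(a)=sJ_a$. By (5.3), this quantity varies by at most $\xi$ on the support of $p$. Since $0\le u_j\le1$, every arm $a$ in the support satisfies
$$P_s(a)\le P_s(p)+\sum_{j:\,\sigma_j=-s}w_j+\xi.$$
By (5.5), $\theta_s\le\varepsilon_j$ when $\sigma_j=s$, and $\theta_s\le\rho_j$ when $\sigma_j=-s$. In particular $\theta_s\le\frac12$. Summing over both signs and adding the light objectives gives
$$\sum_iw_i\beta_i\le\sum_jw_j\big(\varepsilon_ju_j(p)+3\rho_j\big).$$
Finally, $u_j(p)\le\hat f_j(p)+\beta_j$ and $\varepsilon_j\le\frac12$. Rearranging proves (5.7).

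**Step 3 (estimation error).** We claim that $|f_i(p)-\hat f_i(p)|\le E_i$. For $v,v'\in[0,1]$, the AM–GM inequality gives
$$|v-v'|\le\varepsilon_iv+(1+1/\varepsilon_i)(\sqrt v-\sqrt{v'})^2,\qquad |v-v'|\le\rho_i+\frac{(v-v')^2}{4\rho_i}.$$
By (5.5) with $j=i$, we have $1+1/\varepsilon_i\le K/\varepsilon_i\le\gamma_i$. If $i$ uses the squared divergence, then it is light, so $1/(4\rho_i)\le\gamma_i$. Averaging the relevant inequality over $a\sim p$ proves the claim.

**Step 4 (conclusion).** By Step 3, $\sigma_if_i(p)\le\sigma_iu_i(p)+\beta_i+E_i$ and $2\varepsilon_i\hat f_i(p)\le2\varepsilon_if_i(p)+E_i$. Combining these with (5.6) and (5.7),
$$\sum_iw_i\sigma_i\big(f_i(p)-f_i(a^*)\big)\le\sum_iw_i\big(\gamma_ie_i+7\rho_i+2\varepsilon_if_i(p)+2E_i\big)\le9\sum_iw_iE_i.\qquad∎$$

We now prove Theorem 5.1. Let $p_t$ be the distribution used in round $t$. Let $e_{t,i}$ be the quantity $e_i$ of Lemma 5.5 for the functions $f_{t,i}$. Put
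$$A_i=\sum_tw_{t,i}f_{t,i}(p_t),\qquad A_i^*=\sum_tw_{t,i}f_{t,i}(\pi_t(x_t)).$$
For each $i$, apply Lemma C.1 to three sequences:

1. the divergences $D_i(f_{t,i}(a_t),\hat f_{t,i}(a_t))$, whose conditional means are $e_{t,i}$, with unit weights and $\varepsilon=\frac12$;
2. the outcomes $y_{t,i}$, whose conditional means are $f_{t,i}(p_t)$, with weights $w_{t,i}$ and $\varepsilon=\varepsilon_i$;
3. the values $f_{t,i}(\pi_t(x_t))$, whose conditional means are $m_{t,i}$, with weights $w_{t,i}$ and $\varepsilon=\varepsilon_i$.

In the first two cases we condition on everything observed before $a_t$ is drawn. In the third we condition on $\mathcal H_{t-1}$. Note that $2\Lambda/\varepsilon_i\le KU_i/\varepsilon_i\le\Delta_i$. By (5.1) and a union bound, with probability at least $1-2\delta$, every $i$ satisfies
$$\sum_te_{t,i}\le2U_i+8\Lambda\le10U_i,\qquad|\bar y_i-A_i|\le\varepsilon_iA_i+\Delta_iW_i,\qquad|A_i^*-\bar m_i|\le\varepsilon_i\bar m_i+\Delta_iW_i. \tag{5.8}$$

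Average Lemma 5.5 over $a^*\sim\pi_t(x_t)$ and sum over $t$. We have
$$\sum_tw_{t,i}\rho_i\le\Delta_iW_i,\qquad\sum_tw_{t,i}\gamma_ie_{t,i}\le10\Delta_iW_i, \tag{5.9}$$
so $\sum_i\sigma_i(A_i-A_i^*)\le\sum_i(9\varepsilon_iA_i+99\Delta_iW_i)$. By (5.8),
$$\sum_i\sigma_i(\bar y_i-\bar m_i)\le\sum_i\big(10\varepsilon_iA_i+\varepsilon_i\bar m_i+101\Delta_iW_i\big).$$
Also by (5.8), $A_i\le2(\bar y_i+\Delta_iW_i)$. Since $20\varepsilon_i\le1$, this proves (5.4). ∎

*Proof of Corollary 5.4.* Run Algorithm 2 on the active objectives only, with $\rho_i=\Delta_i/T_i$, and predict $0$ for the inactive ones. Then $K/\gamma_i=\rho_i\le\varepsilon_i$, so Lemma 5.5 applies in each round to the active objectives. The inactive ones contribute nothing to its left side. The first sum in (5.9) now has at most $T_i$ terms, so it is still at most $\Delta_iW_i$. The rest of the proof is unchanged. ∎

## 6 Matching lower bound

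An instance is *realizable* in classes $(\mathcal F_k)_{k\in I}$ if the regression function of each objective $k$ belongs to $\mathcal F_k$.

**Theorem 6.1.** *Fix $K$, $T$, the signs, budgets $B_k\le T/2$, and tolerances $0<\Delta_k\le B_k/500$ for $k\in I$. Suppose that some $i,j\in I$ and some integer $n\ge1$ satisfy*
$$\Delta_i\max\{\Delta_i/T,\ \Delta_j/B_{ij}\}<2^{-13}Kn.$$
*Then there are classes with $|\mathcal F_i|\le(KT/\Delta_i)^n$ and $|\mathcal F_k|=1$ for $k\ne i$ that have the following property. For every algorithm, there is a stationary, feasible, realizable instance with $\mathrm{OPT}=B_0$ on which $\mathbb E[V_k]>\Delta_k$ for some $k\in\{i,j\}$.*

To combine the two bounds, fix numbers $\ell_i\ge\log(KT)$. Call $\Delta$ *attainable* if, for all classes with $\log|\mathcal F_i|\le \ell_i$, some algorithm has $\mathbb E[V_i]\le\Delta_i$ for all $i\in I$ on all stationary, feasible, realizable instances with $\mathrm{OPT}\le B_0$.

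**Corollary 6.2.** *There is $C=O(\log^3(dKT))$ such that, whenever $B_i\le T/2$ and $1\le\Delta_i\le B_i/500$ for all $i\in I$,*
$$\Delta\text{ is admissible for }(C\ell_i)_i\ \Longrightarrow\ \Delta\text{ is attainable}\ \Longrightarrow\ \Delta\text{ is admissible for }(\ell_i/C)_i.$$

*Proof.* Scaling $\Delta$ by a factor scales the left side of (1.2) by its square. For the first implication, take $\delta=1/T$ and $U_i=\ell_i+2\Lambda$, and apply Theorem 5.2 to $\Delta/(c\log(dT))$ for a large constant $c$. The failure event adds at most $2$ to each expectation. For the second implication, apply Theorem 6.1 with $n=\lfloor \ell_i/\log(KT)\rfloor$. ∎

**Remark 6.3.** Suppose $B_i=\Theta(T)$. Then the case $j=i$ forces $\Delta_i=\widetilde\Omega(\sqrt{KT\ell_i})$, however much is conceded on the other objectives. So with linear budgets there is no trade-off, and (1.1) is optimal in each coordinate up to logarithmic factors.

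With smaller budgets, distinct pairs matter. For example, take $\Delta_i=\epsilon B_i$ and $U_i=U$ for all $i$. Then (1.2) reduces to $\epsilon^2B^+B^-\ge KTU$. Here $B^+$ is the smallest packing budget, or $T$ if there is none, and $B^-$ is the smallest covering budget, including $B_0$.

### 6.1 A search problem

Let $N\ge2$. Contexts are uniform on $[n]\times[N]$, and we call the first coordinate the *group*. Arm $1$ is the *default* arm. A *cell* is a pair of a context and a non-default arm, so each group has $Q=N(K-1)$ cells. In each group, one cell is *hidden*, chosen uniformly and independently.

A round is a *hit* if a hidden cell is played, and a *miss* if another cell is played. The only feedback is whether the round was a hit. Let $H$ and $L$ be the expected numbers of hits and misses. The largest possible value of $H$ is $H^*=T/N$.

**Lemma 6.4.** *Every algorithm satisfies* $\ \dfrac{H}{H^*}\le\dfrac{8L}{KT}+\dfrac{8LH^*}{KTn}$.

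*Proof.* Fix a group. Condition on the contexts, the algorithm's randomness, and the hidden cells of the other groups. Consider the run in which this group has no hidden cell, and suppose that $r$ distinct cells of the group are played in it. The true run agrees with this one until the hidden cell is played.

So the hidden cell is found with probability $r/Q$. The expected number of misses in the group is at least
$$\frac1Q\Big(\frac{r(r-1)}2+(Q-r)r\Big)\ge\frac rQ\cdot\frac{Q-1}2.$$
Summing over groups, the expected number of hidden cells found is at most $2L/(Q-1)\le8L/(NK)$.

After a hidden cell is found, its context arrives at most $T/(nN)=H^*/n$ more times in expectation. Therefore $H\le\frac{8L}{NK}(1+H^*/n)$. Divide by $H^*=T/N$. ∎

### 6.2 Proof of Theorem 6.1

Let $\tau=\max\{\Delta_i,\ \Delta_jT/B_{ij}\}$. Then
$$\Delta_i\le\tau\le T/500,\qquad\Delta_i\tau<2^{-13}KTn. \tag{6.1}$$
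Let $\kappa=\Delta_i$ if $i$ is covering, and $\kappa=\tau$ if $i$ is packing. Use the search problem with $N=\lfloor T/(16\kappa)\rfloor$, so that $16\kappa\le H^*\le32\kappa$.

**Step 1 (construction).** The outcome of objective $k$ is deterministic given the context and the arm. It equals
$$b_k+\mu_k\big(\mathbf 1\{\text{hit}\}-1/N\big)+\nu_k\mathbf 1\{\text{miss}\}.$$
We set $\mu_k=\nu_k=0$ for $k\notin\{i,j\}$. The remaining coefficients are as follows.

| Case | $(\mu_i,\nu_i)$, $i$ covering | $(\mu_i,\nu_i)$, $i$ packing | $\mu_j=\nu_j$ |
|---|---|---|---|
| $j\ne i$ | $(1/4,\ 0)$ | $(0,\ 1/4)$ | $-\sigma_i\sigma_j\Delta_j/(4\tau)$ |
| $j=i$ | $(1/4,\ -b_i/4)$ | $(-b_i/4,\ 1/4)$ | not needed |

The coefficients of each objective $k$ lie in $[-b_k/4,\,1/4]$. For $k=j\ne i$, this holds because $\tau\ge\Delta_j$ when the signs differ, and $\tau\ge\Delta_j/b_j$ when they agree. Every positive $\mu_k$ satisfies $\mu_k/N=\mu_kH^*/T\le8\Delta_k/T\le b_k/2$. Since $b_k\le\frac12$, all outcomes lie in $[0,1]$.

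Only objective $i$ depends on the hidden cells, since $\mu_k=\nu_k$ for $k\ne i$. Its class has at most $Q^n\le(KT/\Delta_i)^n$ members.

**Step 2 (the benchmark).** For an algorithm or a policy, let $G=H^*-H\ge0$, and let $v_k=\sigma_k(\mathbb E[Y_k]-B_k)=\sigma_k(\nu_kL-\mu_kG)$. If $j\ne i$, then
$$v_i=\begin{cases}G/4&i\text{ covering,}\\ L/4&i\text{ packing,}\end{cases}\qquad v_j=\frac{\Delta_j}{4\tau}\,\sigma_i(G-L). \tag{6.2}$$
If $j=i$, then $\tau=\Delta_i/b_i$ and
$$v_i=\begin{cases}(G+b_iL)/4&i\text{ covering,}\\ (L+b_iG)/4&i\text{ packing.}\end{cases} \tag{6.3}$$
These identities hold for each fixed choice of hidden cells, and also on average.

The *planted policy* hits whenever it can and plays the default arm otherwise. It has $G=L=0$, so it is feasible and earns $B_0$.

No feasible policy earns more; that is, every feasible policy has $v_0\ge0$. This is immediate unless $j=0\ne i$. In that case, feasibility for objective $i$ forces $G=0$ if $i$ is covering, and $L=0$ if $i$ is packing. Either way $\sigma_i(G-L)\ge0$. Thus $\mathrm{OPT}=B_0$, and $\mathbb E[V_k]=v_k$ for all $k\in I$.

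**Step 3 (contradiction).** Suppose an algorithm has $v_i\le\Delta_i$ and $v_j\le\Delta_j$ on every instance. Then the same holds on average over the hidden cells. Apply (6.2) or (6.3).

- If $i$ is covering, then $G\le4\Delta_i$ and $L\le8\tau$.
- If $i$ is packing, then $L\le4\Delta_i$ and $G\le8\tau$.

In both cases $H\ge H^*/2$, $L\le8\tau$ and $LH^*\le256\,\Delta_i\tau$. But Lemma 6.4 and (6.1) give
$$\frac H{H^*}\le\frac{64\tau}{KT}+\frac{2048\,\Delta_i\tau}{KTn}<\frac{64}{1000}+\frac14<\frac12.\qquad∎$$

## 7 Non-stationary environments

Theorem 5.2 does not assume stationarity. A change in the environment matters only if it increases some oracle's error. Suppose that the regression function of objective $i$ always lies in a finite class $\mathcal F_i$ and changes at most $S_i$ times, where $S_i$ is known. The times of the changes are unknown, and the context distribution may change in every round.

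**Corollary 7.1.** *In this setting, Theorem 5.2 and Corollary 5.3 hold with*
$$U_i=O\big((S_i+1)\log(T|\mathcal F_i|)+\Lambda\big).$$
*In particular, with probability at least $1-2\delta$, one can guarantee $V_i=\widetilde O\big(\sqrt{KT(S_i+1)\log(2|\mathcal F_i|)}\big)$ for all $i\in I$.*

*Proof.* At most $(T|\mathcal F_i|)^{S_i+1}$ sequences in $\mathcal F_i^T$ have at most $S_i$ changes. Use them as the experts in Lemma C.2. ∎

**Remark 7.2.** The corresponding bound of Slivkins et al. (2024) scales as $\sqrt{dST}$, where $S$ counts the rounds in which anything changes. Suppose $d=T$ and resource $t$ changes once, in round $t$. Then the environment switches in every round and their bound is vacuous, whereas Corollary 7.1 gives $\widetilde O(\sqrt T)$.

**Remark 7.3.** The dependence on $S_i$ is tight up to logarithmic factors. Suppose $S_i+1$ divides $T$. In Section 6, split the horizon into $S_i+1$ equal periods and redraw the hidden cells in each. Treat each pair of a period and a group as a separate group. Then Lemma 6.4, and hence the hypothesis of Theorem 6.1, has $(S_i+1)n$ in place of $n$, while $\mathcal F_i$ stays the same.

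## 8 Conclusions and open questions

Up to logarithmic factors, the worst-case difficulty of CBwLC is determined by pairs of objectives. With linear budgets, each objective pays only for its own regression problem.

Several questions remain. Our algorithm needs the error bounds $U_i$, and one oracle that exceeds its bound may void the guarantees of the other objectives. We do not know how much isolation survives such a failure. Our characterization is worst-case over classes of a given size and over all feasible instances. Structured classes, or a Slater margin, may allow more. Finally, we have not determined the exact logarithmic factors.

## A Concave rewards and convex constraints

Agrawal and Devanur (2014) allow a convex constraint and a concave objective on the average outcome. Slivkins et al. (2024) observe that this technique seems hard to combine with regression oracles. Our framework covers the problem.

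Let the outcomes lie in $[0,1]^d$. Let $\mathcal C\subseteq[0,1]^d$ be convex and compact, and let $\phi:\mathcal C\to[0,1]$ be concave and continuous. Fix any policies $\pi_t$ whose expected outcome vectors $m_t$ lie in $\mathcal C$.

**Theorem A.1.** *Assume (5.1) for the squared divergence. There is an algorithm, which solves one concave maximization over $\mathcal C$ per round, with the following guarantee. With probability $1-O(\delta)$, some point $\bar s\in\mathcal C$ satisfies*
$$\phi(\bar s)\ge\frac1T\sum_t\phi(m_t)-\frac1T\qquad\text{and}\qquad\Big|\frac{Y_i}T-\bar s_i\Big|=O\Big(\sqrt{KU_i/T}\,\log(dT)\Big)\quad\forall i\in[d].$$

*Proof.* Let $\Delta_i=\sqrt{KTU_i}$. The bound for coordinate $i$ is trivial if $\Delta_i>T/500$. For each other coordinate, create one packing and one covering objective. Give both the budget parameter $T$, the parameter $R=125\Delta_i$, and the initial wealth $1/(2d)$. Index these objectives by $k$, and write $s_k$ for the corresponding coordinate of a vector $s$. There is no reward objective, which Theorem 5.1 does not require.

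In round $t$, compute
$$s_t\in\arg\max_{s\in\mathcal C}\Big\{\phi(s)+\sum_kw_{t,k}(\sigma_k+\alpha_k)s_k\Big\},$$
and use $s_{t,k}$ in place of $b_k$ in Algorithm 1. By Theorem 5.1, inequality (4.3) holds with probability $1-O(\delta)$.

Since $m_t\in\mathcal C$, the choice of $s_t$ gives $\sum_kw_{t,k}(\sigma_k+\alpha_k)(m_{t,k}-s_{t,k})\le\phi(s_t)-\phi(m_t)$. Substitute this into (4.3) and apply Lemma 4.1(b):
$$\sum_t\big(\phi(m_t)-\phi(s_t)\big)+\tfrac14\sum_kM_{T,k}\le1.$$
Let $\bar s=\frac1T\sum_ts_t$. The first claim follows by concavity. Also $M_{T,k}\le4(T+1)$, so Lemma 4.1(c), applied to both copies of coordinate $i$, gives the second claim. ∎

## B Policy sets without realizability

Consider a stationary environment and a finite set $\Pi$ of deterministic policies. Restrict the program (2.1) to mixtures of policies in $\Pi$, assume that it is feasible, and define OPT accordingly. No oracles are given.

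Theorem 6.1 applies to this model, with $\Pi$ the set of planted policies. We now prove the matching upper bound. The proof passes through Bayesian algorithms and the minimax theorem, as in Bubeck et al. (2015) and Foster et al. (2022). It does not give an efficient algorithm.

**Theorem B.1.** *There is $U=O(\log(|\Pi|dT/\delta))$ with the following property. If $\Delta$ is admissible for $(U,\dots,U)$ and $\Delta_i\le B_i/500$ for all $i\in I$, then some algorithm has $V_0=O(\Delta_0)$ and $V_i=O(\Delta_i\log(dT))$ for all $i\in[d]$, with probability at least $1-2\delta$.*

*Proof.* Round the outcomes to multiples of $1/T$, upward for covering resources and downward for the other objectives. The optimal mixture remains feasible, its reward remains at most $B_0$, and each total changes by at most $1$. Replace each context $x$ by the vector $(\pi(x))_{\pi\in\Pi}$. Use Algorithm 1 with $R_i=125\Delta_i$. There are now finitely many deterministic primal algorithms.

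Let $\delta'=\delta/|\Pi|$. We claim that some randomized primal algorithm has the following property: for every pair $(\mathcal D,\pi)$ with $\pi\in\Pi$, inequality (3.1) holds for the comparator $\pi$ with probability at least $1-2\delta'$.

The claim implies the theorem. By a union bound, (3.1) holds for all $\pi\in\Pi$ at once. It is affine in the comparator's means, so it also holds for the optimal mixture. Then the proof of Theorem 3.2 applies.

To prove the claim, we use the minimax theorem, which holds because one player has finitely many pure strategies and the payoffs are bounded. It suffices to achieve failure probability $2\delta'$ when $(\mathcal D,\pi)$ is drawn from a known, finitely supported prior.

Let $m_i$ be the expected outcome of $\pi$ for objective $i$ under $\mathcal D$, and let $\Theta_i=(\pi,\lfloor Tm_i\rfloor)$. For each of the at most $|\Pi|(T+1)$ values $\theta$ of $\Theta_i$, define an expert
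$$f^\theta_{t,i}(a)=\mathbb E[\,y_{t,i}(a)\mid\Theta_i=\theta,\ \mathcal H_{t-1},\ x_t\,].$$
By Bayes' rule, this depends on the prior and the observed data, but not on the algorithm. Define it arbitrarily on impossible histories. Let oracle $i$ aggregate these experts as in Lemma C.2, and run Algorithm 2.

Repeat the proof of Theorem 5.1 with confidence $\delta'$ and with $f_{t,i}=f_{t,i}^{\Theta_i}$. Lemma 5.5 holds for arbitrary functions. Each probabilistic step concerns a single objective $i$, so we can carry it out conditionally on $\Theta_i$. Under this conditioning, the expert $f^{\Theta_i}$ is correct, so (5.1) holds with the stated $U$.

The only change is in the third application of Lemma C.1. The conditional mean of $f_{t,i}(\pi(x_t))$ is now $\mathbb E[m_i\mid\Theta_i,\mathcal H_{t-1}]$, which is within $1/T$ of $m_i$. This changes $\bar m_i$ by at most $W_i$. Since $\Delta_i\ge1$, inequality (5.4) holds with $104$ in place of $102$. This still implies (3.1), and the claim follows. ∎

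## C Probabilistic tools

**Lemma C.1.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration, and let $\chi_t$ be the conditional mean of $X_t$ given the past. Let $w_t$ be predictable, with $w_1>0$ deterministic and $0\le w_t\le2^{T-1}w_1$. Let $W=\max_tw_t$ and $\varepsilon\in(0,1]$. With probability at least $1-2Te^{-\Lambda}$,*
$$\Big|\sum_tw_t(X_t-\chi_t)\Big|\le\varepsilon\sum_tw_t\chi_t+2\Lambda W/\varepsilon.$$

*Proof.* For $|\lambda|\le1$, convexity shows that the conditional mean of $e^{\lambda X_t}$ is at most $\exp((e^\lambda-1)\chi_t)\le\exp((\lambda+\lambda^2)\chi_t)$.

Fix a sign and a level $h=2^kw_1$ with $0\le k<T$. Put $\lambda_t=\pm\varepsilon\min\{w_t,h\}/h$. Markov's inequality for the exponential supermartingale shows that, with probability at least $1-e^{-\Lambda}$,
$$\sum_t\lambda_t(X_t-\chi_t)\le\sum_t\lambda_t^2\chi_t+\Lambda.$$
Take a union bound over the $2T$ choices, and use the smallest level $h\ge W$. For this level, $h\le2W$, $\lambda_t=\pm\varepsilon w_t/h$ and $\lambda_t^2\le\varepsilon^2w_t/h$. Multiply by $h/\varepsilon$. ∎

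The next lemma is standard; see, for example, Foster et al. (2021).

**Lemma C.2.** *Let $\mathcal E$ be a finite set of experts. In each round, each expert predicts a value in $[0,1]$ for each arm, based on the history and the context. Suppose that one expert always predicts the conditional mean of the outcome. Then there is an oracle whose Hellinger error is at most $\log|\mathcal E|+2\Lambda$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* After observing an outcome $y_t$, draw a bit $\omega_t$ with mean $y_t$. Treat each expert as a Bernoulli model for these bits. Predict the posterior mean under the uniform prior on $\mathcal E$.

Given the past, the context and the arm, let $P_t$ and $\hat P_t$ be the true and the predicted law of $\omega_t$. Let $h_t$ be the Hellinger divergence between their means. Then
$$\mathbb E_{\omega\sim P_t}\sqrt{\hat P_t(\omega)/P_t(\omega)}=\sum_\omega\sqrt{P_t(\omega)\hat P_t(\omega)}\le1-h_t/2\le e^{-h_t/2}.$$
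By Markov's inequality, $\prod_te^{h_t/2}\sqrt{\hat P_t(\omega_t)/P_t(\omega_t)}\le e^{\Lambda}$ with probability at least $1-e^{-\Lambda}$. The Bayesian mixture satisfies $\prod_t\hat P_t(\omega_t)\ge|\mathcal E|^{-1}\prod_tP_t(\omega_t)$. Together these give $\sum_th_t\le\log|\mathcal E|+2\Lambda$. ∎
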